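\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,algorithm,algpseudocode,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scheduling heterogeneous jobs with a processing time oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling to minimize the weighted sum of completion times. Every job has its own weight, its own testing time, and its own interval of positive numbers containing its hidden processing time. A test occupies the machine and reveals the processing time without changing it. For given weights, intervals and testing times, let $R^*$ be the best competitive ratio of a randomized adaptive algorithm against an oblivious adversary. This ratio can be arbitrarily large, and the goal is to approach it in polynomial time. Dufossé, Dürr, Nadal, Trystram and Vásquez proposed both this general problem and the study of randomization.

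For a single machine and every fixed $\eps>0$, we give a randomized algorithm with ratio at most $(1+\eps)R^*$, provided the instance has small granularity. This means that the time jobs spend in their own execution is always a small enough fraction, depending only on $\eps$, of the optimal cost. Under the same condition we characterize $R^*$, up to a factor $1+\eps$, by a max-min formula over independent distributions.

We also give a deterministic algorithm which fixes its tests in advance. Its ratio is at most $3.63R^*+1$ on every single machine instance, and at most $(2+\eps)R^*+1$ for small granularity, where the factor $2$ is best possible. Finally, on any number of identical machines, such an algorithm achieves ratio $O(R^*)$ on every instance.
\end{abstract}

\section{Introduction}

The jobs waiting for a machine rarely look alike. Some are routine and their length is almost known, while others might take a minute or a day. Some can be assessed at a glance, and others only by a long examination. An examination does no useful work and delays everybody. Its only benefit is a better order, and this benefit depends on the other jobs, whose lengths are uncertain as well. Which jobs should be examined?

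This is a question of optimization under explorable uncertainty, an area going back to Kahan~\cite{kahan}. Dufossé, Dürr, Nadal, Trystram and Vásquez~\cite{oracle} formalized it as \emph{scheduling with a processing time oracle}. They considered indistinguishable jobs with two possible lengths and unit tests. They computed the best deterministic two-phase strategies, and observed in experiments that adaptivity gains about $2\%$. Their conclusion proposes the general problem, with an interval and a testing time for every job, and asks for the randomized competitive ratio. We address these two questions together.

The closest later work is by Rozhoň~\cite{rozhon}, who calls the model \emph{blind execution}. His jobs are indistinguishable, with unit weights, unit tests and lengths bounded by a constant. He estimates the distribution of lengths from one random sample, and obtains on every multiset of lengths the best possible expected cost up to $o(n^2)$. In particular this gives an asymptotically optimal randomized ratio when all jobs share one fixed positive interval. Our adaptive algorithm borrows the idea of sampling, and for a single type of job it produces schedules of the same shape as his. In the general problem, however, all jobs may differ, their parameters may span arbitrarily many orders of magnitude, and one initial sample can cost more than the whole optimal schedule.

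Levi, Magnanti and Shaposhnik studied the problem when the distributions are known, first for identically distributed jobs~\cite{lms1} and then for heterogeneous jobs~\cite{lms2}. In the latter case their guarantee tends to a constant which is at most two. Also for known distributions, Guha and Munagala~\cite{gm} showed that non-adaptive probing under a budget loses only a constant factor. Without tests, our problem belongs to minmax regret optimization. There, minimizing the absolute regret of the total completion time is NP-hard~\cite{la}, and randomized solutions were studied by Mastin, Jaillet and Chin~\cite{mjc}.

In a different line of work, a test may shorten a job~\cite{demm,ae,bs} or is obligatory~\cite{del,rozhon}. The optimal schedule then pays for tests too, and constant ratios are possible. In our model the optimum never tests, and no constant ratio exists.

\section{Our Contribution}

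Consider a job $A$ with processing time in $[1,100]$ and testing time $1$. If it is alone, testing it is pointless. Now add nine jobs of known length $10$, all weights being $1$. Wherever we place $A$ untested, one of the two extreme lengths makes the cost exceed $1.15$ times the optimum. Testing $A$ first adds $10$ to an optimum of at least $460$, which gives a ratio below $1.03$. So the decision about a job cannot be read off its own data. Moreover, the achievable ratio varies from one instance to another.

We therefore compare our algorithms with $R^*$, the best competitive ratio for the \emph{given} weights, intervals and testing times. The competing algorithm may be randomized, adaptive and computationally unbounded. Some results depend on the \emph{granularity} $\gamma\le1$ of the instance. It is the largest possible fraction of the optimal cost which jobs spend in their own execution, as opposed to waiting. For unit weights, $\gamma$ tends to zero as soon as the largest upper bound is $o(n^2)$ times the smallest lower bound, whatever the testing times are. We obtain the following polynomial time algorithms.

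\begin{center}
\begin{tabular}{lllll}
machines & instances & algorithm & ratio at most & \\ \hline
one & $\gamma\le\delta(\eps)$ & randomized, adaptive & $(1+\eps)R^*$ & Theorem~\ref{thm:adaptive}\\
one & $\gamma\le\delta(\eps)$ & deterministic, non-adaptive & $(2+\eps)R^*+1$ & Theorem~\ref{thm:det}\\
one & all & deterministic, non-adaptive & $3.63R^*+1$ & Theorem~\ref{thm:det}\\
any number & all & deterministic, non-adaptive & $O(R^*)$ & Theorem~\ref{thm:parallel}
\end{tabular}
\end{center}

The first line is our main result. It solves the randomized general problem asymptotically, with no bound on the number of different jobs, on the testing times, or on $R^*$. Its proof shows that the adversary loses almost nothing by drawing the lengths independently from distributions which it announces. The other lines show that adaptivity and randomization together are worth only a constant factor on every instance. For small granularity and large $R^*$, the worst case of this factor is exactly $2$ in the limit. Our results concern intervals, and we make no claim about the two-phase conjecture of~\cite{oracle}.

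\section{Problem settings}

There are $n$ jobs, and job $j$ has weight $w_j>0$. It is convenient to measure the durations of a job per unit of its weight. So its execution takes time $w_jp_j$ and its test takes time $w_jq_j$, and we call $p_j$ and $q_j$ the \emph{lengths} of these two actions. An \emph{instance} consists of the rational numbers $w_j>0$, $q_j>0$ and $0<a_j\le b_j$. The \emph{scenario} $p$ is a hidden point of $\cP=\prod_j[a_j,b_j]$.

Actions cannot be interrupted. The algorithm learns $p_j$ when it completes a test or the execution of $j$. A job is \emph{untouched} until its first action starts. The cost of a schedule is its weighted sum of completion times. Until Section~\ref{sec:parallel} there is a single machine.

\subsection*{Rank and profile}

Following~\cite{oracle}, the \emph{rank} of an action is the total weight of the jobs not yet completed when it starts. Without idle time, the cost is the sum over all actions of duration times rank. With full information it is optimal to test nothing and to sort by $p_j$~\cite{smith}, at cost
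\[
\OPT(p)=\sum_j w_j^2p_j+\sum_{i<j}w_iw_j\min\{p_i,p_j\}.
\]
This function is monotone, concave and homogeneous on non-negative vectors, and hence superadditive.

Let $X$ be a vector of bounded non-negative random variables, possibly deterministic. We define its \emph{profile} $N_X$ and two numbers by
\[
N_X(t)=\sum_jw_j\Pr[X_j>t],\qquad Q(X)=\tfrac12\|N_X\|^2,\qquad D(X)=\sum_jw_j^2\,\E X_j,
\]
where the norm is that of $L^2(0,\infty)$. Equivalently, with an independent copy $\tilde X$ of $X$,
\begin{equation}\label{eq:pairs}
Q(X)=\tfrac12\sum_{i,j}w_iw_j\,\E\min\{\tilde X_i,X_j\}.
\end{equation}
So $Q$ is monotone and homogeneous. For deterministic $p$, the function $Q(p)$ is concave, and $\OPT(p)=Q(p)+D(p)/2\le2Q(p)$. We have
\begin{equation}\label{eq:opt}
Q(X)\le\E\,\OPT(X)\le Q(X)+D(X).
\end{equation}
The first inequality always holds, by convexity of the squared norm. The second holds for independent $X_j$, by~\eqref{eq:pairs}.

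Operations on vectors are componentwise, and $v\one_J$ is $v$ with the entries outside $J$ set to zero. For $\eta>0$ we have $X+Y\le\max\{(1+\eta)X,(1+1/\eta)Y\}$. The profile of a maximum is at most the sum of the profiles. The triangle inequality therefore gives
\begin{equation}\label{eq:sum}
Q(X+Y)\le(1+\eta)^2Q(X)+(1+1/\eta)^2Q(Y).
\end{equation}

The granularity of the instance is
\[
\gamma=\max_{p\in\cP}D(p)/\OPT(p)\le1 .
\]
For unit weights, \eqref{eq:pairs} gives $D(p)^2\le2b_{\max}Q(p)$. Hence in that case
\[
\gamma\le\sqrt{2b_{\max}/\OPT(a)}\le\tfrac2n\sqrt{b_{\max}/a_{\min}}.
\]

\subsection*{Two algorithmic models}

An \emph{adaptive} algorithm may base every decision on all that it has seen. A \emph{non-adaptive} algorithm fixes in advance the set of tested jobs and the order in which jobs are first touched. As in~\cite{oracle}, it uses the test results only to decide when to execute the tested jobs.

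The competitive ratio of an algorithm on an instance is $\sup_{p\in\cP}\E\,\ALG(p)/\OPT(p)$, where $\ALG(p)$ is its cost. Thus the adversary does not see the random choices. The infimum over all randomized adaptive algorithms is $R^*\ge1$.

\section{A lower bound}

A \emph{prior} is a vector $X$ of independent, finitely supported variables $X_j\in[a_j,b_j]$. Let $\mu_j=\E X_j$, and let $\tau_j$ be the unique solution of
\[
\E(\tau_j-X_j)^+=q_j .
\]
This is Weitzman's reservation value~\cite{weitzman}, which also serves as a threshold in~\cite{lms1,rozhon}. Note that $\tau_j\ge a_j+q_j$. For $\alpha\in[0,1]^n$ define, using independent coins,
\[
X_j^\alpha=\begin{cases}\max\{\tau_j,X_j\}&\text{with probability }\alpha_j,\\ \mu_j&\text{otherwise.}\end{cases}
\]
We always have $X^\alpha\ge c(X)$, where $c(X)=\min\{\mu,a+q\}\in\cP$. Finally, let
\[
V(X)=\min_{\alpha\in[0,1]^n}Q(X^\alpha),\qquad \Phi=\sup_{\text{priors }X}\frac{V(X)}{\E\,\OPT(X)} .
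\]
The minimization is a convex quadratic program. The prior $X=a$ shows $\Phi\ge1/2$.

The next proof uses the amortization of inspection costs known from Pandora's box problem~\cite{kww,bk}.

\begin{lemma}\label{lem:lower}
Against a prior $X$, every algorithm has expected cost at least $V(X)$ and at least $\OPT(c(X))$. Hence both numbers are at most $R^*\,\E\,\OPT(X)$, and $\Phi\le R^*$.
\end{lemma}
\begin{proof}
It suffices to consider deterministic algorithms. Let $r_j$ be the rank of the execution of $j$, and let $\hat r_j\ge r_j$ be the rank of its first action. Let $I_j$ indicate that $j$ is tested. The pair $(I_j,\hat r_j)$ is independent of $X_j$, and $r_j=\hat r_j$ if $I_j=0$. Therefore
\[
\E[(1-I_j)X_jr_j]=\E[(1-I_j)\mu_jr_j],\qquad
\E[I_jq_j\hat r_j]=\E[I_j(\tau_j-X_j)^+\hat r_j]\ge\E[I_j(\tau_j-X_j)^+r_j].
\]
Put $z_j=\max\{\tau_j,X_j\}$ if $j$ is tested, and $z_j=\mu_j$ otherwise. The expected cost is then at least $\E\sum_jw_jz_jr_j$. The $r_j$ are the ranks of an order of the jobs, so this is at least $\E\,\OPT(z)$.

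Since $z\ge c(X)$, we have $\OPT(z)\ge\OPT(c(X))$. Moreover, $z_j$ is distributed as $X_j^\alpha$ for $\alpha_j=\E I_j$. So~\eqref{eq:opt} gives $\E\,\OPT(z)\ge Q(X^\alpha)\ge V(X)$.
\end{proof}

\section{Non adaptive algorithms}\label{sec:nonadaptive}

A \emph{plan} is an order of the jobs together with a set $T$ of jobs to be tested. Let $r_j$ be the total weight of $j$ and its successors in this order. We encode the plan by a vector $y$, where $(y_j^T,y_j^E)=(r_j,0)$ for $j\in T$ and $(y_j^T,y_j^E)=(0,r_j)$ otherwise. Let $\cY$ be the convex hull of these vectors, and define
\[
\LIN(y,p)=\sum_jw_j\big((a_j+q_j)\,y_j^T+p_j\,y_j^E\big).
\]
This would be the cost of the plan if every tested job had its smallest length and were executed right after its test. Algorithm~\ref{alg:pool} deals with the tested jobs that turn out to be longer.

\begin{algorithm}[ht]
\caption{Executing a plan, with a parameter $\lambda>0$. The \emph{pool} consists of the jobs that are tested but not yet executed.}\label{alg:pool}
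\begin{algorithmic}[0]
\While{some job is not completed}
\State let $U$ be the weight of the pool and $W$ the weight of the untouched jobs
\If{$\lambda U\ge W$}
\State execute the pool job with smallest $p_j-a_j$ \Comment{ties by index}
\Else
\State test or execute the next job of the plan, as the plan prescribes
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pool}
Let $x=(p-a)\one_T$. Algorithm~\ref{alg:pool} has cost at most $(1+1/\lambda)\LIN(y,p)+(1+\lambda)\OPT(x)$.
\end{lemma}
\begin{proof}
When $j$ is first touched, we have $W=r_j$ and $U<r_j/\lambda$. Ranks never increase, so all actions of $j$ have rank at most $(1+1/\lambda)r_j$. Thus the first term pays for the tests, for the untested executions, and for the part $a_j$ of each execution from the pool.

When $j$ is executed from the pool, its rank is also at most $(1+\lambda)U$. By the choice of $j$, the weight $U$ is at most the rank of $j$ in the optimal order for $x$, with ties broken by index. So the second term pays for the remaining parts $x_j$.
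\end{proof}

Next we compute a good random plan. The use of the ellipsoid method for this purpose is in the spirit of~\cite{mjc}. For $s\in[0,1]^n$, let $X[s]$ be the prior in which job $j$ has length $b_j$ with probability $s_j$, and $a_j$ otherwise. For an integer $m\ge1$, which will later be the number of machines, let
\[
\Omega_m(s)=Q(X[s])+mD(X[s]),\qquad \rho_m=\max_s\frac{\OPT(c(X[s]))}{\Omega_m(s)} .
\]
By~\eqref{eq:opt} we have $\Omega_1(s)\ge\E\,\OPT(X[s])$. Also, every prior satisfies $V(X)\ge Q(c(X))\ge(1-\gamma/2)\OPT(c(X))$. Together with Lemma~\ref{lem:lower} this shows
\begin{equation}\label{eq:rho}
\rho_1\le R^*\qquad\text{and}\qquad\rho_1\le\Phi/(1-\gamma/2).
\end{equation}

\begin{lemma}\label{lem:mixed}
For every fixed $\eta>0$, one can compute in polynomial time a number $\rho\le(1+\eta)\rho_m$ and a distribution over plans whose mean $y$ satisfies
\[
\LIN(y,p)\le\rho\,\big(Q(p)+mD(p)\big)\qquad\text{for all }p\in\cP .
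\]
For $m=1$ the right hand side is at most $\rho(1+\gamma/2)\OPT(p)$.
\end{lemma}
\begin{proof}
Choosing the cheaper action for each job and then sorting shows that $\min_{y\in\cY}\LIN(y,\E X)=\OPT(c(X))$. The profile of $X[s]$ is affine in $s$, so $\Omega_m$ is a positive convex quadratic function. Hence $\LIN(y,\E X[s])-\rho_m\Omega_m(s)$ is linear in $y$ and concave in $s$, and its max-min value is zero. By the minimax theorem, the convex function
\[
f(y)=\max_s\ \LIN(y,\E X[s])/\Omega_m(s)
\]
has minimum $\rho_m$ on $\cY$. If $f(y)\le\rho$, then the vectors $s\in\{0,1\}^n$ give the claimed inequality at the vertices of $\cP$. It extends to all of $\cP$, because its left side is affine in $p$ and its right side is concave.

One can evaluate $f$ to any precision by bisection, solving a convex quadratic program at each step~\cite{ktk}. Linear functions are minimized over $\cY$ by sorting. Taking $s=0$ shows $\rho_m\ge1/(2m)$. So the ellipsoid method finds a point $y\in\cY$ and a number $\rho$ with $f(y)\le\rho\le(1+\eta)\rho_m$, and it writes $y$ as a convex combination of plans~\cite[Chapters 4 and 6]{gls}.
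\end{proof}

We now remove the randomness, rounding the order and the test set simultaneously.

\begin{lemma}\label{lem:round}
Let $\beta=1+\sqrt2$ and $\kappa\ge0$, or let $\beta=2+2/\kappa$ and $\kappa>0$. Given $y\in\cY$, one can find in polynomial time a plan $\hat y$ with
\[
\LIN(\hat y,p)\le\beta\,\LIN(y,p)+\kappa D(p)\qquad\text{for all }p\in\cP,
\]
in which every tested job satisfies $\kappa w_j<r_j$.
\end{lemma}
\begin{proof}
We build the order from the front. Let $W$ be the weight of the jobs not yet placed. If one of them satisfies $W\le\max\{\beta y_j^E,\kappa w_j\}$, place it next, untested. Otherwise place next a job with smallest $a_j+q_j$, tested.

An untested job contributes at most $\beta w_jp_jy_j^E+\kappa w_j^2p_j$. For the tested jobs we show that every $t>0$ satisfies
\begin{equation}\label{eq:layer}
\sum_{j\in T:\ a_j+q_j>t}w_jr_j\le\beta\sum_{j:\ a_j+q_j>t}w_jy_j^T .
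\end{equation}
Integrating over $t$ then completes the proof.

Let $j_1,\dots,j_k$ be the jobs on the left, in order, and assume $k\ge1$. Let $J$ consist of $j_1$ and its successors. All jobs of $J$ have $a_j+q_j>t$. Put $W_i=r_{j_i}$, $W_{k+1}=0$, $u_i=W_i-W_{i+1}$ and $v_i=w_{j_i}$, so that $v_i\le u_i\le W_i$.

The jobs placed from $j_i$ on, and before $j_{i+1}$ if $i<k$, have total weight $u_i$. They all satisfy $\beta y_j^E<W_i$. Furthermore, every plan, and hence $y$, satisfies the classical inequality~\cite{queyranne}
\[
\sum_{j\in J}w_j(y_j^T+y_j^E)\ge\tfrac12\Big(W_1^2+\sum_{j\in J}w_j^2\Big).
\]
Since $W_1^2=\sum_iu_i(2W_i-u_i)$, we obtain
\[
\beta\sum_{j\in J}w_jy_j^T\ge\sum_{i=1}^k\Big(\tfrac\beta2\big(u_i(2W_i-u_i)+v_i^2\big)-u_iW_i\Big).
\]
We claim that the $i$-th term is at least $v_iW_i$, which gives~\eqref{eq:layer}. The term is concave in $u_i$, so we only check the endpoints. For $u_i=v_i$ it equals $(\beta-1)v_iW_i$. For $u_i=W_i$ the claim reads $2(1+z)\le\beta(1+z^2)$, where $z=v_i/W_i$. If $\beta=1+\sqrt2$, this holds for all $z$. If $\beta=2+2/\kappa$, it holds because $z<1/\kappa$.
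\end{proof}

\begin{theorem}\label{thm:det}
On a single machine the following hold.
\begin{enumerate}
\item A deterministic non-adaptive polynomial time algorithm has ratio at most $3.63R^*+1$ on every instance.
\item For every $\eps>0$ there is $\delta>0$ for which such an algorithm has ratio at most $(2+\eps)R^*+1$ on every instance with $\gamma\le\delta$.
\item For every rational $K>1$ there are instances with $\gamma\to0$ and $R^*\le(K+1)/2+o(1)$, on which every deterministic algorithm, even an adaptive one, has ratio at least $K-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\gamma\le\delta$. Lemmas~\ref{lem:mixed} and~\ref{lem:round} give a plan $\hat y$ with $\LIN(\hat y,p)\le\lambda\,\OPT(p)$ on $\cP$, where $\lambda=\beta\rho(1+\delta/2)+\kappa\delta$. Run Algorithm~\ref{alg:pool} with this $\lambda$. The value $\LIN(\hat y,p)$ does not depend on the lengths of the tested jobs. So it equals $\LIN(\hat y,p-x)$, and $p-x\in\cP$. Lemma~\ref{lem:pool} and superadditivity give
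\[
\ALG(p)\le(1+\lambda)\big(\OPT(p-x)+\OPT(x)\big)\le(1+\lambda)\OPT(p).
\]
By~\eqref{eq:rho}, $\rho\le(1+\eta)R^*$. For the first claim take $\delta=1$, $\kappa=0$, $\beta=1+\sqrt2$ and $\eta=1/1000$. For the second take $\kappa=2/\eta$ and $\beta=2+\eta$, and choose first $\eta$ and then $\delta$ small enough.

For the third claim take $n$ jobs of unit weight, with interval $[1,K^2]$ and testing time $n^2K^2$. Then $\gamma\le2K/n$, and a single test costs at least as much as any schedule without tests or idle time. Suppose that a fraction $s$ of the jobs has length $K^2$ and the others have length $1$. As $n\to\infty$, the ratio of a uniformly random order and the ratio of the order with the long jobs first tend respectively to
\[
\frac{1+(K^2-1)s}{1+(K^2-1)s^2}\qquad\text{and}\qquad\frac{1+(K^2-1)(2s-s^2)}{1+(K^2-1)s^2}.
\]
The expected cost of the random order is linear in $p$ and $\OPT$ is concave, so its worst scenario is of this form. The first fraction is maximal at $s=1/(K+1)$, with value $(K+1)/2$. For this $s$ the second fraction equals $K$, which is the ratio found in~\cite{oracle} for expensive tests. The adversary forces it on any deterministic algorithm, by making the first $\lfloor sn\rfloor$ touched jobs long.
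\end{proof}

\section{Adaptive model}\label{sec:adaptive}

In this section we match the lower bound $\Phi$. Call job $j$ \emph{testable} if $a_j+q_j<b_j$. To \emph{probe} a job means to test it if it is testable, and to execute it otherwise. A probe reveals $p_j$ and has length at most
\[
h_j=\min\{a_j+q_j,\,b_j\}.
\]
Note that $h\in\cP$. If $\OPT(h)$ is much larger than $\OPT(a)$, we will see that $\Phi$ is large and that the random plan of Lemma~\ref{lem:mixed} is already almost optimal. Otherwise we can afford errors which are small compared to
\[
S=\OPT(p)+\OPT(h).
\]
Most of the section is devoted to this second case.

\subsection{Priority schedules}

In a \emph{priority schedule}, every job $j$ independently draws whether it is tested, together with a \emph{start level} $u_j>0$. Only testable jobs may be tested. The first action of $j$ has level $u_j$. If $j$ is tested, its execution has level $\max\{u_j,p_j\}$. Actions are performed in order of level. Ties are broken by one uniformly random order of the jobs, and the test of a job precedes its execution. This can be carried out without knowing $p$.

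Let $Z_j$ be the level of the execution of $j$. Let $\chi(z,t)$ be $1$, $1/2$ or $0$ according to whether $z>t$, $z=t$ or $z<t$. The function $G(t)=\sum_iw_i\,\E\chi(Z_i,t)$ is non-increasing and equals $N_Z$ almost everywhere. With an independent copy $\tilde Z$ of $Z$, define
\[
\varphi_{ij}=\E\sum_{o}\mathrm{length}(o)\,\chi(\tilde Z_i,\mathrm{level}(o)),
\]
where $o$ ranges over the actions of $j$. Let
\[
F=\sum_{i,j}w_iw_j\varphi_{ij}=\sum_jw_j\,\E\sum_o\mathrm{length}(o)\,G(\mathrm{level}(o)).
\]
For $i\ne j$, the expected delay which $j$ causes to $i$ is $w_j\varphi_{ij}$. A tested job has $q_j<h_j$. So the expected cost of the priority schedule is at most
\begin{equation}\label{eq:F}
F+D(p)+D(h)\le F+\gamma S .
\end{equation}
Exchanging $i$ and $j$ and using~\eqref{eq:pairs}, we also get
\begin{equation}\label{eq:ZG}
\sum_jw_j\,\E[Z_jG(Z_j)]=Q(Z).
\end{equation}

\subsection{Blocks and rules}

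Fix $\theta\le1/2$ such that $1/\theta$ is an integer, and let $M=\theta^{-3}$. The notation $O(\cdot)$ hides absolute constants, and $O_\theta(\cdot)$ hides constants which depend only on $\theta$. Let $g_j$ be $h_j$ rounded up to an integer power of two, and let $\Delta_j=\theta g_j$. Then $Q(g)\le2S$ and $D(g)\le2\gamma S$. A job is \emph{wide} if $b_j>Mg_j$. Wide jobs are testable.

We separate the scales with the shifting technique~\cite{hm}. Let $\ell=\lceil\log_2(2M/\theta)\rceil$. Cut the integers into \emph{bands} of $\ell$ consecutive values, and assign job $j$ to the band containing $\log_2g_j$. Number the bands consecutively, and group the jobs by the number of their band modulo $1/\theta$. Profiles are non-negative, so the values $Q(g\one_B)$ of these groups $B$ sum to at most $Q(g)$. Fix a group $B$ with
\begin{equation}\label{eq:shift}
Q(g\one_B)\le\theta\,Q(g).
\end{equation}
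Removing its bands leaves runs of $1/\theta-1$ consecutive bands. A run which contains a job is called a \emph{block}. We identify the block with exponents $k_0,\dots,k_1$ with the interval of levels
\[
I=[I^-,I^+]=[\theta2^{k_0},\,2M2^{k_1}].
\]
We have $I^+/I^-=O_\theta(1)$. By the choice of $\ell$, the interval of any later block starts at $2I^+$ or above.

Two jobs outside $B$ have the same \emph{type} if they agree on being testable, on being wide, and on the four numbers
\[
g_j,\qquad\lfloor a_j/\Delta_j\rfloor,\qquad\lfloor\min\{b_j,Mg_j\}/\Delta_j\rfloor,\qquad\lfloor\min\{q_j,g_j\}/\Delta_j\rfloor .
\]
A \emph{rule} for a type consists of a test probability and two start levels, $u^T$ for tested jobs and $u^E$ for untested jobs. The levels are multiples of $\Delta_j$ in $[\Delta_j,2Mg_j]$. The probability is a multiple of $\theta^2$. It must be $1$ for a wide type, and $0$ for a type which is not testable. There are only $O_\theta(1)$ ways to choose the rules of one block.

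Every job $j\in B$ is probed at start level $g_j$, so that $Z_j=\max\{g_j,p_j\}$. A choice of rules for all types now defines a priority schedule. We first show that a good choice exists, and then how to learn it.

\begin{lemma}\label{lem:exists}
If $\gamma\le\theta$, then for every $p\in\cP$ there is a choice of rules with
\[
F\le\Phi\,\OPT(p)+O(\theta^{1/3})(1+\Phi)S .
\]
\end{lemma}
\begin{proof}
Call a job $j\notin B$ \emph{regular} if $p_j\le Mg_j$, and \emph{long} otherwise. Long jobs are wide. We turn $p$ into a prior, and read the rules off its convex program.

\paragraph{The prior.} For a regular job $j$, let $\xi_j$ be the length $p_i$ of a regular job $i$ of the same type, drawn independently with probability proportional to $w_i$. For all other jobs let $\xi_j=p_j$. Then $N_\xi=N_p$.

Let $X_j$ be the point of $[a_j,b_j]$ closest to $\xi_j$. By the definition of types, it is within $\Delta_j$ of $\xi_j$. If $j$ is regular and wide, we then replace $X_j$ by $Mg_j\in[a_j,b_j]$, independently with probability $\theta^2$. Let $Y_j=Mg_j$ if this replacement happens, and $Y_j=0$ otherwise. The result is a prior $X$ with
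\[
\xi-\Delta\le X\le\xi+\Delta+Y .
\]
We have $Q(\Delta)=\theta Q(g)$ and $Q(Y)\le\theta^4MQ(g)=\theta Q(g)$. Applying~\eqref{eq:sum} with $\eta=1$ and then with $\eta=\theta^{1/3}$ gives $Q(X)\le Q(p)+O(\theta^{1/3})S$. By~\eqref{eq:opt}, $(1-\gamma)\,\E\,\OPT(X)\le Q(X)$. Therefore
\begin{equation}\label{eq:V}
V(X)\le\Phi\,\big(\OPT(p)+O(\theta^{1/3})S\big).
\end{equation}

\paragraph{The test probabilities.} Let $\alpha$ attain $V(X)$. If $j$ is not testable, then $\tau_j\ge b_j\ge\mu_j$, so we may assume $\alpha_j=0$. If $j$ is regular and wide, then $\mu_j\ge\theta^2Mg_j\ge q_j/\theta$, and hence
\[
\E\max\{\tau_j,X_j\}=\mu_j+q_j\le(1+\theta)\mu_j .
\]
Raise $\alpha_j$ to $1$ for all regular wide jobs. This replaces the outcome $\mu_j$ by a fresh random variable with mean at most $(1+\theta)\mu_j$. The minimum is concave, so Jensen's inequality in~\eqref{eq:pairs} shows that the new $\alpha$ satisfies $Q(X^\alpha)\le(1+\theta)V(X)$.

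\paragraph{The rules.} A type without regular jobs is wide, and we give it $u^T=u^E=\Delta_j$. Now consider a type with a regular job $j$. Its test probability is the weighted mean $\bar\alpha$ of the values $\alpha_i$ of its regular jobs, rounded down to a multiple of $\theta^2$. Its level $u^E$ is $\E\xi_j$, rounded up to a multiple of $\Delta_j$.

If the type is not testable, $u^T$ is irrelevant. Otherwise let $q^-$ be the smallest test length in the type, and let $\tau$ solve $\E(\tau-\xi_j)^+=q^-$. The level $u^T$ is $\tau$, rounded up to a multiple of $\Delta_j$. Since $\xi_j\le Mg_j$ and $q^-\le g_j$, we have $u^T\le(M+1)g_j$. So the rule is admissible.

\paragraph{Bounding $Q(Z)$.} Let $j$ be regular. From $X_j\ge\xi_j-\Delta_j$ we get $u^E\le\mu_j+2\Delta_j$. If $j$ is testable, we also get $\E(\tau-\Delta_j-X_j)^+\le q^-\le q_j$. Hence $\tau\le\tau_j+\Delta_j$, and
\[
\max\{u^T,\xi_j\}\le\max\{\tau_j,X_j\}+2\Delta_j .
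\]
If we used the unrounded probability $\bar\alpha$, the regular jobs of a type would contribute
\[
\sum_jw_j\Big(\alpha_j\Pr\big[\max\{u^T,\xi_j\}>t\big]+(1-\alpha_j)\one[u^E>t]\Big)\le\sum_jw_j\Pr[X_j^\alpha+2\Delta_j>t]
\]
to $N_Z(t)$. Here we use that their variables $\xi_j$ all have the same distribution.

Every other job has $X_j^\alpha\ge p_j$. A long job has $Z_j\le(1+1/M)p_j$, and a job of $B$ has $Z_j\le p_j+g_j$. Rounding the probabilities adds at most $\theta^2N_{2Mg}$ to the profile. Altogether,
\[
N_Z\le N_{(1+\theta)X^\alpha+2\Delta+g\one_B}+\theta^2N_{2Mg}.
\]
The last term has squared norm $4\theta Q(g)$. By~\eqref{eq:sum} and~\eqref{eq:shift}, $Q(2\Delta+g\one_B)=O(\theta)S$. The triangle inequality, \eqref{eq:sum} with $\eta=\theta^{1/3}$, and~\eqref{eq:V} now give
\begin{equation}\label{eq:QZ}
Q(Z)\le\Phi\,\OPT(p)+O(\theta^{1/3})(1+\Phi)S .
\end{equation}

\paragraph{Bounding $F$.} We compare $F$ with~\eqref{eq:ZG}, taking weighted averages over the regular jobs of each type. For untested jobs we have $\E\xi_j\,G(u^E)\le u^EG(u^E)$. For tested jobs, put $\zeta=\max\{u^T,\xi_j\}$. Since $q^-\le\E(u^T-\xi_j)^+$, we have
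\[
q^-G(u^T)+\E[\xi_jG(\zeta)]\le\E[\zeta G(\zeta)].
\]
The execution of a job which is not regular contributes $p_jG(Z_j)\le Z_jG(Z_j)$ per unit of weight. So only three kinds of test costs remain. Per unit of weight, they are at most:
\begin{itemize}
\item $(q_j-q^-)G(u^T)\le\Delta_jG(\Delta_j)$ for a regular testable job;
\item $q_jG(u^T)\le\theta^{-1}\Delta_jG(\Delta_j)$ for a long job, which satisfies $\Delta_j\le\theta^4p_j$;
\item $g_jG(g_j)$ for a job of $B$.
\end{itemize}
As $G$ is non-increasing, every vector $v\ge0$ satisfies
\[
\sum_jw_jv_jG(v_j)\le\int_0^\infty N_v(t)G(t)\,dt\le2\sqrt{Q(v)Q(Z)}.
\]
Hence
\[
F\le Q(Z)+2\sqrt{Q(Z)}\Big(2\sqrt{\theta Q(g)}+\theta\sqrt{Q(p)}\Big)\le Q(Z)+O(\sqrt\theta)\big(Q(Z)+S\big).
\]
Together with~\eqref{eq:QZ}, this proves the lemma.
\end{proof}

\subsection{Learning the rules}

The jobs of a late block may be too expensive to sample early. Fortunately the rules of a block can be chosen without knowing anything about their lengths.

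\begin{lemma}\label{lem:learn}
For every $\theta$ there are $\delta>0$ and a randomized polynomial time algorithm with the following property. If $\gamma\le\delta$, then for every $p\in\cP$ its expected cost is at most $\min F+\theta S$, where the minimum is over all choices of rules.
\end{lemma}
\begin{proof}
For a block $I$, let $\varphi^I_{ij}$ be the part of $\varphi_{ij}$ due to actions with level in $I$, and let $F_I=\sum_{i,j}w_iw_j\varphi^I_{ij}$.

\paragraph{Decomposition.} Let $j$ be a job of block $I$. Under every rule, its first action has level in $I$. If $p_j\le I^+$, then $Z_j\in I$ as well. Otherwise $j$ is wide, so it is always tested and $Z_j=p_j$. Thus its rule affects neither its actions outside $I$, nor $\chi(Z_j,t)$ for $t\notin I$. It follows that $F_I$ depends on the rules only through those of block $I$, and that $F-\sum_IF_I$ does not depend on the rules at all.

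Let $J_I=\{j:g_j\in I\}$. This set consists of the jobs of block $I$ and possibly some jobs of $B$. A job outside $J_I$ has its start level either always below $I^-$, or always above $I^+$. In the first case, its length is known once all actions of level below $I^-$ are done. In the second case, its length is irrelevant for $F_I$.

\paragraph{The algorithm.} We run a priority schedule, and choose its rules block by block. When all actions of level below $I^-$ are done, we probe each job of $J_I$ independently with probability $\sigma$. Put $\hat w_j=w_j/\sigma$ for these sampled jobs, $\hat w_j=0$ for the other jobs of $J_I$, and $\hat w_j=w_j$ outside $J_I$. For every choice of rules of block $I$, we can now compute
\[
\hat F_I=\sum_{i,j}\hat w_i\hat w_j\varphi^I_{ij}.
\]
We adopt a choice which minimizes $\hat F_I$, breaking ties in a fixed way. We then continue the priority schedule, skipping every action already performed on a sampled job. For fixed $\theta$ and $\sigma$ this takes polynomial time.

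The chosen rules depend only on $p$ and on the samples, and not on the coins or the tie order of the priority schedule. So~\eqref{eq:F} applies conditionally on the samples. Skipping actions increases no rank. It remains to bound the cost of sampling, and the loss from using $\hat F_I$ instead of $F_I$.

\paragraph{Cost of sampling.} Let $\bar Z=\max\{2Mg,p\}$, which bounds $Z$ under all rules. Let $W_I$ be the weight of the jobs with $\bar Z_j\ge I^-$. These include $J_I$. We have $N_{\bar Z}\ge W_I$ on $(I^-/2,I^-)$, and these intervals are disjoint. Therefore
\begin{equation}\label{eq:W}
\sum_II^+W_I^2=O_\theta(Q(\bar Z))=O_\theta(S).
\end{equation}
A sampling probe for block $I$ has length at most $I^+$ and rank at most $W_I$. So all these probes together have expected cost at most $\sigma\sum_II^+W_I^2=O_\theta(\sigma S)$.

\paragraph{Estimation error.} Fix the rules of block $I$. Every action with level in $I$ has length at most $I^+$; for untested executions this holds because wide jobs are always tested. So $0\le\varphi^I_{ij}\le2I^+$. Moreover, $\varphi^I_{ij}=0$ unless both jobs are counted in $W_I$.

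The variables $e_j=\hat w_j-w_j$ are independent and have mean zero. Their variances sum to at most $v_I=\sum_{j\in J_I}w_j^2/\sigma$. We have
\[
\hat F_I-F_I=\sum_je_j\sum_iw_i(\varphi^I_{ij}+\varphi^I_{ji})+\sum_{i<j}e_ie_j(\varphi^I_{ij}+\varphi^I_{ji})+\sum_je_j^2\varphi^I_{jj}.
\]
The terms within each of the first two sums are uncorrelated. Bounding these two sums by their second moments gives
\[
\E|\hat F_I-F_I|\le4I^+W_I\sqrt{v_I}+6I^+v_I .
\]
The adopted rules exceed $\min F_I$ by at most twice the largest error among the $O_\theta(1)$ choices. Also, $\sum_II^+v_I=O_\theta(D(g)/\sigma)=O_\theta(\gamma S/\sigma)$. By~\eqref{eq:W} and the Cauchy--Schwarz inequality, the expected loss over all blocks is $O_\theta(\sqrt{\gamma/\sigma}+\gamma/\sigma)S$.

In total, the expected cost is at most
\[
\min F+\gamma S+O_\theta\big(\sigma+\sqrt{\gamma/\sigma}+\gamma/\sigma\big)S .
\]
It remains to choose first $\sigma$ and then $\delta$ small enough.
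\end{proof}

\begin{theorem}\label{thm:adaptive}
For every $\eps>0$ there are $\delta>0$ and a randomized polynomial time algorithm whose ratio is at most $(1+\eps)\Phi\le(1+\eps)R^*$ on every single machine instance with $\gamma\le\delta$. In particular, these instances satisfy
\[
\Phi\le R^*\le(1+\eps)\Phi .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives $\Phi\le R^*$. We may assume that $\eps\le1$ is rational. Let $\eta=\eps/10$ and $s=\eta^2/32$. We will choose $\delta\le\eta/2$. The algorithm distinguishes two cases.

\paragraph{Case $s^2\OPT(h)\le\OPT(a)$.} Then $S\le(1+s^{-2})\OPT(p)$ in every scenario. By Lemmas~\ref{lem:exists} and~\ref{lem:learn}, if $\delta$ is small enough in terms of $\theta$, we obtain the ratio
\[
\Phi+O(\theta^{1/3})(1+\Phi)(1+s^{-2}).
\]
Since $\Phi\ge1/2$, this is at most $(1+\eps)\Phi$ for a suitable $\theta$ depending only on $\eps$.

\paragraph{Case $s^2\OPT(h)>\OPT(a)$.} Consider the prior with $X_j=h_j$ with probability $s$, and $X_j=a_j$ otherwise. Then $c(X)\ge sh$, so $V(X)\ge s\,\OPT(h)/2$. On the other hand $N_X\le N_a+sN_h$, so~\eqref{eq:opt} gives
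\[
\E\,\OPT(X)\le\frac{Q(X)}{1-\gamma}\le4Q(a)+4s^2Q(h)\le8s^2\OPT(h).
\]
Hence $\Phi\ge1/(16s)=2/\eta^2$.

Draw a plan from the distribution of Lemma~\ref{lem:mixed} with $m=1$, and run Algorithm~\ref{alg:pool} with $\lambda=1/\eta$. By Lemma~\ref{lem:pool}, by~\eqref{eq:rho}, and since $\OPT(x)\le\OPT(p)$, the ratio is at most
\[
(1+\eta)^2\,\frac{1+\gamma/2}{1-\gamma/2}\,\Phi+1+\frac1\eta\le\big((1+\eta)^3+\eta\big)\Phi\le(1+\eps)\Phi .\qedhere
\]
\end{proof}

\section{Parallel machines}\label{sec:parallel}

Now there are $m$ identical machines. Every action occupies one of them, and a tested job can be executed only after its test ends. We write $\OPT_m$ for the optimal cost with full information, and $R_m^*$ for the best ratio of a randomized adaptive algorithm. The symbol $\OPT$ keeps its single machine meaning. We use the classical bounds~\cite{eei}
\begin{equation}\label{eq:eei}
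\max\{\OPT(p)/m,\ D(p)\}\le\OPT_m(p)\le\OPT(p)/m+D(p).
\end{equation}

The priors $X[s]$ need not be hard any more, because a rare and very long job blocks only one machine. The adversary therefore makes long jobs more frequent and less long, which the intervals allow. The counting of truncated durations below is borrowed from stochastic knapsack~\cite{dgv}.

\begin{lemma}\label{lem:parallel}
We have $\rho_m=O(R_m^*)$.
\end{lemma}
\begin{proof}
Fix $s$, and let $X=X[s]$ and $d=c(X)-a$. So $d_j=\min\{s_j(b_j-a_j),q_j\}$. We construct a new prior $X'$. Jobs with $d_j=0$ get $X'_j=a_j$. Number the other jobs by non-decreasing $d_j$, and define for them
\[
t_j=\sum_{i\le j}w_id_i,\qquad\bar t_j=\frac{t_j}{64m},\qquad\pi_j=\min\Big\{1,\frac{w_jd_j}{\bar t_j}\Big\},\qquad s'_j=\max\{s_j,\pi_j\}.
\]
Then $\OPT(d)=\sum_jw_jt_j$. Let $X'_j=a_j+d_j/s'_j\le b_j$ with probability $s'_j$, and $X'_j=a_j$ otherwise.

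\paragraph{The optimum.} Let $Y_j=X'_j-a_j$ if $d_j>0$ and $s'_j>s_j$, and let $Y_j=0$ otherwise. We can couple the variables so that $X'\le X+Y$. For $i<j$ we have $\E\min\{Y_i,Y_j\}\le\pi_jd_i$. So by~\eqref{eq:opt},
\[
Q(Y)\le\E\,\OPT(Y)\le D(d)+\sum_jw_j\pi_jt_j\le65mD(d).
\]
Moreover, $D(d)\le D(X')\le D(X)$. With~\eqref{eq:opt}, \eqref{eq:sum} and~\eqref{eq:eei} we obtain $\E\,\OPT_m(X')=O(\Omega_m(s)/m)$.

\paragraph{The algorithm.} Fix a deterministic algorithm playing against $X'$. Let $A_j$ and $L_j$ be the starting time and the duration of the first action of $j$. Both $A_j$ and the kind of this action are determined by the lengths of the other jobs. For every time $z$ we have
\[
\sum_{j:\,A_j\le z}\min\{L_j,z\}\le2mz,
\]
because these truncated actions end by time $2z$.

Call $j$ \emph{small} if $0<w_jd_j\le\bar t_j$. Let $j$ be small and $z\ge\bar t_j$. If $j$ is tested, then $\min\{L_j,z\}\ge w_jd_j$. If it is executed untested, then the expectation of $\min\{L_j,z\}$ over $X'_j$ is at least $\min\{w_jd_j,s'_jz\}=w_jd_j$.

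Let $t$ be an integer power of two, and let $J_t$ be the set of small jobs with $t/2<t_j\le t$. Taking $z=t/(64m)$ gives
\[
\sum_{j\in J_t}w_jd_j\Pr[A_j\le\bar t_j]\le t/32 .
\]
Put $t_0=0$. Let $\omega(v)=1/d_j$ for $v\in(t_{j-1},t_j]$, and let $\omega(v)=0$ beyond the last $t_j$. This function is non-increasing, and $\int_0^\infty v\,\omega(v)\,dv\le\OPT(d)$. Jobs of $J_t$ have $1/d_j\le\omega(t/2)$, so
\[
\sum_{j\in J_t}w_jt_j\Pr[A_j\le\bar t_j]\le\frac{t^2}{32}\,\omega(t/2)\le\frac13\int_{t/4}^{t/2}v\,\omega(v)\,dv .
\]
Summed over all $t$, this is at most $\OPT(d)/3$. The jobs which are not small contribute at most $64mD(d)$ to $\sum_jw_jt_j$. Hence the expected cost of the algorithm is at least
\[
\sum_{j\text{ small}}w_j\bar t_j\Pr[A_j>\bar t_j]\ge\frac{\OPT(d)}{96m}-D(d).
\]

Comparing the two bounds gives $\OPT(d)=O(R_m^*)\,\Omega_m(s)$. Finally, \eqref{eq:sum} gives $\OPT(c(X))\le8Q(a)+8Q(d)\le8\Omega_m(s)+8\OPT(d)$, which proves the lemma.
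\end{proof}

\begin{theorem}\label{thm:parallel}
There are an absolute constant $C$ and a deterministic non-adaptive polynomial time algorithm whose ratio is at most $C\,R_m^*$, for every instance and every number $m$ of identical machines.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mixed} with $\eta=1$, and Lemma~\ref{lem:round} with $\beta=1+\sqrt2$ and $\kappa=m$. By Lemma~\ref{lem:parallel} and~\eqref{eq:eei}, the resulting plan satisfies $\LIN(\hat y,p)/m=O(R_m^*)\OPT_m(p)$.

A job is \emph{waiting} if it is untouched or in the pool. Let $H=U+W$ be the current weight of the waiting jobs. Machines which become free are handled one at a time, as follows.
\begin{itemize}
\item If the machine has just tested a job $j$ with $2mw_j\ge H$, it executes $j$ immediately.
\item Otherwise the job just tested, if any, joins the pool. Then, if some job is waiting, the machine starts one step of Algorithm~\ref{alg:pool} with $\lambda=1$, except that the pool is ordered by $p_j$.
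\end{itemize}
Once $H$ is zero, it stays zero. So no machine is idle while a job waits.

Let $H_o$ be the value of $H$ just after an action $o$ starts, and let $\bar H$ be its maximum from then on. A job which waits later is either counted in $H_o$, or was under test at that moment. There are at most $m$ jobs of the second kind, and such a job joins the pool only if its weight is below $\bar H/(2m)$. Hence $\bar H\le H_o+\bar H/2$, that is, $\bar H\le2H_o$. The total weighted waiting time is therefore at most
\[
\frac2m\sum_o\mathrm{duration}(o)\,H_o .
\]
For the first action of $j$ we have $H_o\le2r_j$. For an execution from the pool we have $H_o\le2U$, where $U$ is at most the rank of the job in the optimal single machine order for $p$. For an immediate execution we have $H_o\le2mw_j$. So the sum over $o$ is at most $2\LIN(\hat y,p)+2\OPT(p)+2mD(p)$.

Tested jobs satisfy $mw_j<r_j$. So the weighted time which jobs spend in their own actions is at most $D(p)+\LIN(\hat y,p)/m$. Using~\eqref{eq:eei} once more,
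\[
\ALG(p)\le\frac{5\LIN(\hat y,p)+4\OPT(p)}m+5D(p)=O(R_m^*)\,\OPT_m(p).\qedhere
\]
\end{proof}

\section{Conclusion}

Our $(1+\eps)$ guarantee needs a single machine and small granularity. Otherwise we reach the best ratio only up to a constant factor, and we do not know whether an approximation scheme exists for all instances. We did not try to optimize the constant $C$, nor the dependence of $\delta$ and of the running time on $\eps$, and these are far from practical. It also remains open to approach the best \emph{deterministic} ratio of the general problem within $1+\eps$. Finally, real predictors are inexact, which suggests studying oracles that only narrow the interval of a job.

\end{document}
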